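# A Direct Proof of the Quasi-Newton Behavior of Bound Optimization Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

EM and its relatives converge in a few iterations on some problems and need thousands on others. What decides between the two? Salakhutdinov, Roweis and Ghahramani answered with a formula for the limit of the matrix that turns the gradient into the step of a bound optimizer, and concluded that such an optimizer imitates Newton's method when its convergence rate matrix has small eigenvalues. In this paper we prove their formula by multiplying two first-order expansions. The proof uses no tensor derivative and no limit of Jacobians or Hessians. It asks only that the transformation matrix be continuous at the optimum, and it yields the differentiability of the update map as a conclusion. We then deduce the statement about eigenvalues, with explicit constants.

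## 1 Bound Optimization Algorithms

An objective $L(\Theta)$ that is hard to maximize often has lower bounds that are easy to maximize. Bound optimization (BO) algorithms repeatedly jump to the top of a bound that touches $L$ at the current point. Expectation-Maximization, iterative scaling and the concave-convex procedure all work this way. Throughout, the parameters range over an open subset of $\mathbb R^d$.

---
**Bound optimizer for $L$:**

* **Given:** a function $G$ with $G(\Theta,\Psi)\le L(\Theta)$ and $G(\Psi,\Psi)=L(\Psi)$ for all $\Theta,\Psi$.
* **Update:** $\Theta^{t+1}=M(\Theta^t)$, where $M(\Psi)$ maximizes $G(\cdot,\Psi)$.

---

Salakhutdinov, Roweis and Ghahramani [8] compared these algorithms with gradient and Newton methods. We ask two questions about their main result: how little calculus does it require, and how close to Newton's method does it place a bound optimizer?

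## 2 Convergence Behavior and Analysis

How is the step related to the gradient $\nabla_L$? As in [8], let $P$ be any *transformation matrix* satisfying

$$M(\Theta)-\Theta=P(\Theta)\nabla_L(\Theta) \qquad (1)$$

in a neighborhood of a local maximum $\Theta^*$. Write $P_*=P(\Theta^*)$ and $h=\Theta-\Theta^*$. All asymptotic notation refers to $h\to0$.

The main result is the following. **If A1:** $\nabla_L$ is differentiable at $\Theta^*$, and its derivative there, the Hessian $S$, is invertible; **and A2:** $P$ is continuous at $\Theta^*$; **then** $M$ is differentiable at $\Theta^*$, and its Jacobian $M'=M'(\Theta^*)$, the *convergence rate matrix*, satisfies

$$\lim_{\Theta\to\Theta^*}P(\Theta)=[I-M']\,[-S]^{-1}. \qquad (2)$$

( **Proof of eq (2):** The gradient vanishes at $\Theta^*$, so (1) gives $M(\Theta^*)=\Theta^*$ and

$$M(\Theta)-\Theta^*=h+\big[P_*+o(1)\big]\big[Sh+o(\|h\|)\big]=(I+P_*S)\,h+o(\|h\|). \qquad (3)$$

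By the definition of the derivative, $M'=I+P_*S$. Solving for $P_*=\lim P(\Theta)$ gives (2). ∎ )

Equation (2) is eq (7) of [8], where $P$ and $M$ are assumed differentiable, so that A2 holds. In fact A2 asks only that the left side of (2) exist, since the value of $P$ at $\Theta^*$ can be changed without affecting (1).

The argument in [8] differentiates (1) throughout a neighborhood, which produces a third-order tensor $P'(\Theta)$. It assumes that this tensor stays bounded in order to discard $P'\nabla_L$, and then passes to the limit in $M'(\Theta)$ and $S(\Theta)$. None of these steps occurs in (3). Claim 1 in the appendix gives a bound optimizer to which (3) applies although the discarded term does not tend to zero.

The device in (3) is classical: a factor that multiplies a vanishing quantity need not be differentiated. It underlies Carathéodory's definition of the derivative [1], and Ortega and Rheinboldt [7, §10.2] use it for Newton-like iterations $x\mapsto x-A(x)^{-1}F(x)$. For Gaussian mixtures, Xu and Jordan [11] introduced $P$ and bounded the local rate of EM in terms of $I+P_*S$; see also [6].

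When does (2) make BO resemble Newton's method? The answer given in [8] is: when $M'$ has small eigenvalues. This needs one more observation, because a nonsymmetric matrix with small eigenvalues need not be small (Claim 3). We use the same first-order expansion of the bound's gradient that [8] uses to derive its eq (2).

**If** A1 and A2 hold, **and A3:** $g(\Theta,\Psi)=\partial G(\Theta,\Psi)/\partial\Theta$ exists near $(\Theta^*,\Theta^*)$ and is differentiable at that point; **then** the curvature of the bound, $B=-\frac{\partial g}{\partial\Theta}(\Theta^*,\Theta^*)$, satisfies

$$P_*=B^{-1},\qquad B\succeq -S\succ0. \qquad (4)$$

Here $\succeq$ is the usual order on symmetric matrices.

( **Proof of eq (4):** The gap $L-G(\cdot,\Theta)$ is minimized at $\Theta$, so $g(\Theta,\Theta)=\nabla_L(\Theta)$. The bound $G(\cdot,\Theta)$ is maximized at $M(\Theta)$, so $g(M(\Theta),\Theta)=0$. By (3), both evaluation points are within $O(\|h\|)$ of $(\Theta^*,\Theta^*)$. They share their second argument, so subtracting and using A3 gives

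$$\nabla_L(\Theta)=B\,[M(\Theta)-\Theta]+o(\|h\|).$$

The terms linear in $h$ read $S=BP_*S$, whence $BP_*=I$. Next, $S+B\succeq0$, because it is the Hessian of $L-G(\cdot,\Theta^*)$ at a minimum. Finally $-S\succ0$, because $S$ is an invertible Hessian at a maximum. ∎ )

Let $N=-S^{-1}\nabla_L(\Theta)$ be the Newton step, let $\Delta=M(\Theta)-\Theta$ be the BO step, and put $\|v\|_S^2=v^T(-S)v$. Under A1–A3 the eigenvalues of $M'$ lie in $[0,1)$, and the extreme ones satisfy

$$(1-\lambda_{\max})[-S]^{-1}\preceq P_*\preceq(1-\lambda_{\min})[-S]^{-1}, \qquad (5)$$

$$\|\Delta-N\|_S\le(\lambda_{\max}+o(1))\|N\|_S,\qquad \|\Delta\|_S\le(1-\lambda_{\min}+o(1))\|N\|_S. \qquad (6)$$

( **Proof of eqs (5) and (6):** With $R=(-S)^{1/2}$, eq (2) becomes

$$RP_*R=I-RM'R^{-1}.$$

By (4), the left side is the inverse of $R^{-1}BR^{-1}\succeq I$, so it is symmetric with eigenvalues in $(0,1]$. These eigenvalues are the numbers $1-\lambda$, for $\lambda$ an eigenvalue of $M'$. This proves the stated range and (5). Since $\|v\|_S=\|Rv\|$, it also shows that $M'$ and $I-M'$ have operator norms $\lambda_{\max}$ and $1-\lambda_{\min}$ for $\|\cdot\|_S$. Now (6) follows from $\Delta=P(\Theta)(-S)N=[I-M'+o(1)]N$. ∎ )

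If the Hessian $S(\Theta)$ is continuous at $\Theta^*$, the last line also proves (6) for $N=-S(\Theta)^{-1}\nabla_L(\Theta)$, the form of Newton's method in eq (8) of [8].

Both regimes described in [8] follow. *As $\lambda_{\max}\to0$, the transformation matrix approaches the negative inverse Hessian and the BO step approaches the Newton step, with limiting relative error at most $\lambda_{\max}$. As the eigenvalues approach one, the BO step shrinks to a vanishing fraction of the Newton step.* By (3), one iteration multiplies $\|h\|_S$ by a factor between $\lambda_{\min}-o(1)$ and $\lambda_{\max}+o(1)$. Local convergence is therefore superlinear if $\lambda_{\max}=0$, and only linear if $\lambda_{\min}>0$.

The content of (4) and the range of the eigenvalues are known. For EM, the approximation $\Delta\approx B^{-1}\nabla_L$ appears in Jamshidian and Jennrich [4] and Lange [5]. The resulting formula $M'=I+B^{-1}S$ goes back to Dempster, Laird and Rubin [2], and Wu and Lange [10, §8] survey the case of general bounds. The usual derivation differentiates the update implicitly, and the symmetrization by a square root is standard; see Wang [9] for a recent account. Douc and Le Corff [3] obtain rates in a broader setting that allows constraints.

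## 3 Common Bound Optimizers

Whenever A1–A3 hold, the single matrix $B$ gives both $P_*=B^{-1}$ and $M'=I+B^{-1}S$. This recovers the following rate matrices of [8], which are printed there in transposed form.

### 3.1 Expectation-Maximization (EM)

Up to a term free of $\Theta$, the bound is the expected complete-data log likelihood. Thus $B$ is the complete information, $-S$ the observed information and $B+S$ the missing information, and $M'=B^{-1}(B+S)$. *The largest fraction of missing information bounds the limiting relative error between the EM and Newton steps.*

### 3.2 Generalized Iterative Scaling (GIS)

Take positive features $f_i$ with empirical means $a_i$ and model means $m_i(\Psi)$, and let $s=\max_x\sum_if_i(x)$. Up to a term free of $\Theta$, the bound is

$$\sum_i\Big[a_i\Theta_i-\tfrac1s\,m_i(\Psi)\,e^{s(\Theta_i-\Psi_i)}\Big].$$

Hence $B=sD$ with $D=\operatorname{diag}(m_i(\Theta^*))$. The matrix $-S$ is the model covariance $\mathrm{Cov}$ of the features, so $M'=I-\frac1sD^{-1}\mathrm{Cov}$.

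### 3.3 Concave-Convex Procedure (CCCP)

Here $-L=E_{vex}+E_{cave}$, and the bound replaces the concave term by its tangent at $\Psi$. Hence $B=\nabla^2E_{vex}$ and $M'=-[\nabla^2E_{vex}]^{-1}\nabla^2E_{cave}$, both evaluated at $\Theta^*$.

## 4 Discussion

The limit formula of [8] is a statement about first-order behavior at one point, and the single line (3) proves it there. The original sketch is also short, so the saving lies in what the proof uses: the tensor derivative, the bound on it, the limits of Jacobians and Hessians, and the assumption that $M$ is differentiable all disappear. The expansion technique is old. What we add is its use to prove this theorem under the weakest possible condition on $P$. Equations (4)–(6) play no part in the proof of (2). They justify the passage from small eigenvalues to Newton-like steps, which [8] makes without a separate argument.

## A Appendix

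These claims concern the scope of the hypotheses. No proof above depends on them.

**Claim 1:** There is a bound optimizer satisfying A1–A3, with $P$ and $M$ differentiable everywhere, for which $P'\nabla_L$ has no limit at the optimum.

Proof: On $|\theta|<\frac12$ let $L(\theta)=-\theta^2/2$ and $P(\theta)=\frac12+\theta^2\sin(\theta^{-2})$, with $P(0)=\frac12$. Then $P$ is differentiable and $\frac14<P<\frac34$, so

$$G(\theta,\psi)=L(\theta)-\tfrac12\big(1/P(\psi)-1\big)(\theta-\psi)^2$$

is a valid bound, strictly concave in $\theta$. Its gradient $g=-\psi-(\theta-\psi)/P(\psi)$ is differentiable and vanishes at $\theta=M(\psi)=\psi-P(\psi)\psi$, which is (1). However,

$$P'(\theta)\nabla_L(\theta)=2\cos(\theta^{-2})-2\theta^2\sin(\theta^{-2})$$

has no limit at $0$. ∎

**Claim 2:** Under A1, a matrix $P$ satisfying (1) and A2 exists if and only if $M$ fixes $\Theta^*$ and is differentiable there.

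Proof: Necessity is (3). For sufficiency we use a rank-one correction, as in [1]. Put $P_*=[I-M'][-S]^{-1}$ and $r=M(\Theta)-\Theta-P_*\nabla_L(\Theta)$. Then $r=o(\|h\|)$, while A1 gives $\|\nabla_L(\Theta)\|\ge c\|h\|$ near $\Theta^*$ for some $c>0$. For $h\ne0$, the matrix $P(\Theta)=P_*+r\,\nabla_L^T/\|\nabla_L\|^2$ satisfies (1), and it tends to $P_*$. ∎

**Claim 3:** Without a condition on $G$ such as A3, all eigenvalues of $M'$ can vanish while $P_*\ne[-S]^{-1}$.

Proof: On $\mathbb R^2$ let $L(\Theta)=-\|\Theta\|^2/2$ and $M(\Theta)=(\Theta_2/2,\,0)^T$. Set $G(\Theta,\Psi)=L(\Theta)$ if $\Theta\in\{\Psi,M(\Psi)\}$, and $G(\Theta,\Psi)=\min\{L(\Theta),L(\Psi)\}-1$ otherwise. This is a valid bound with unique maximizer $M(\Psi)$. Equation (1) holds with the constant matrix $P=I-M'$. Here $M'$ is nonzero and nilpotent, while $[-S]^{-1}=I$. ∎

**Claim 4:** Equation (2) holds approximately on plateaus, as suggested informally in [8]. Suppose that (1) holds and $P$ is $\kappa$-Lipschitz in operator norm near a point $\Theta$, that $M$ and $\nabla_L$ are differentiable at $\Theta$, and that $S(\Theta)$ is invertible. Then

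$$\big\|P(\Theta)-[I-M'(\Theta)][-S(\Theta)]^{-1}\big\|\le\kappa\,\|\nabla_L(\Theta)\|\,\|S(\Theta)^{-1}\|.$$

Proof: Subtracting (1) at $\Theta$ from (1) at $\Theta+u$ gives, as $u\to0$,

$$[M'(\Theta)-I-P(\Theta)S(\Theta)]\,u=[P(\Theta+u)-P(\Theta)]\nabla_L(\Theta)+o(\|u\|).$$

So the matrix on the left has norm at most $\kappa\|\nabla_L(\Theta)\|$. Multiply it on the right by $S(\Theta)^{-1}$. ∎
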